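# A Homogeneous Algorithm with $O(\sqrt r\log\epsilon^{-1})$ Newton Steps for Monotone Complementarity Problems with Spectral Nonlinearities over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshise extended the homogeneous algorithm of Andersen and Ye to monotone complementarity problems over a symmetric cone of rank $r$, under a scaled Lipschitz assumption. We study problems whose map is the sum of a monotone affine map and a spectral operator, that is, one induced by a permutation-symmetric monotone operator $g$ acting on the eigenvalues. The operator $g$ need not be a gradient, differentiable or single-valued. We give a homogeneous algorithm which starts from a trivial point and, after $O(\sqrt r\log\epsilon^{-1})$ Newton steps, returns an $\epsilon$-solution or proves that no solution lies in a prescribed ball. The radius of the ball and a local bound on the map enter only the logarithm. The steps are applied to a smoothing of the homogeneous model, which we assume to be evaluated exactly. In general the smoothing is defined by an integral in dimension $2r+2$; for Löwner operators one-dimensional integrals suffice. If $g$ is smooth and satisfies a scaled Lipschitz condition with constant $\theta$ on the orthant, no smoothing is needed and the factor $\sqrt r$ becomes $(1+\theta)\sqrt r$. The main tool is a lifting theorem: self-concordance of a nondegenerate monotone map passes from the eigenvalues to the Jordan algebra, up to an absolute constant, however large the skew part of its Jacobian is.

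**Key words.** Complementarity problem, symmetric cone, homogeneous algorithm, spectral operator, self-concordance, complexity analysis.

**AMS subject classifications.** 90C33, 90C51, 90C22, 47H05, 17C20

## 1 Introduction

Andersen and Ye [1] introduced a homogeneous model for monotone complementarity problems over the nonnegative orthant. It has a trivial starting point and a bounded path, which leads to a solution when there is one and can detect infeasibility. Yoshise carried the model over to symmetric cones in [15] and analyzed algorithms for it in [16].

Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r$ and dimension $n$, with identity $e$, cone of squares $K$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and quadratic representation $Q_x$ (cf. [5]). For a monotone map $\psi$, the problem and its homogeneous map are

$$\text{(SCP)}\quad\text{Find }(x,y)\in K\times K\ \text{ s.t. }\ y=\psi(x),\ x\circ y=0,$$

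$$\psi_{\mathrm H}(x,\tau):=\big(\tau\psi(x/\tau),\ -\langle\psi(x/\tau),x\rangle\big).$$

The short-step bound of [16] is $O(\sqrt r(1+\sqrt r\,\theta)\log\epsilon^{-1})$. It depends on the rank and not on the dimension, which can be far larger. Its hypothesis, Assumption 1.2 of [16], requires

$$\big\|Q_pz'\circ Q_p^{-1}\big(\psi(z')-\psi(z)-D\psi(z)(z'-z)\big)\big\|\le\theta\,\langle z'-z,D\psi(z)(z'-z)\rangle\tag{1}$$

for $z,z'\in\operatorname{int}K$ and scaling elements $p$. Yoshise asked for a nonaffine Lipschitz map satisfying it. We show in Section 6 that if $V$ is simple, $r\ge2$ and $p$ ranges over $\operatorname{int}K$, then every $C^2$ map satisfying (1) is affine. A rank-dependent bound for nonlinear maps such as $x\mapsto x^3$ therefore needs another approach.

We provide one for spectral nonlinearities. Fix a decomposition $V=V_1\times\dots\times V_m$ into Euclidean Jordan algebras, which we call blocks; $m=1$ is allowed. Jordan frames $c_1,\dots,c_r$ are numbered block by block. Let $\Pi$ be the group of permutations of the coordinates of $\Re^r$ within the blocks. We identify operators with their graphs. If $g\subseteq\Re^r\times\Re^r$ is invariant under $(a,b)\mapsto(\pi a,\pi b)$ for $\pi\in\Pi$, its *spectral lift* is

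$$g^V:=\Big\{\Big(\sum a_ic_i,\ \sum b_ic_i\Big):\ (a,b)\in g,\ \{c_i\}\text{ a Jordan frame}\Big\}.$$

We consider the problem

$$\text{(P)}\quad\text{Find }x\ \text{ s.t. }\ 0\in T(x):=Mx+q+g^V(x).$$

**Assumption 1.1.** *The vector $q\in V$ is arbitrary and $M:V\to V$ is linear with $\langle x,Mx\rangle\ge0$. The operator $g$ is $\Pi$-invariant and maximal monotone, with $\Re^r_{++}\subseteq\operatorname{dom}g\subseteq\Re^r_+$.*

No symmetry is required of $M$, so (P) does not reduce to a problem in the eigenvalues.

Suppose that $g$ is the sum of a continuous monotone equivariant map $g_0$ on $\Re^r_+$ and the normal cone of $\Re^r_+$. Then (P) is the SCP with $\psi(x)=Mx+q+g_0^V(x)$. Examples of $g_0^V$ are the Löwner operators of nondecreasing functions, such as $x^3$ and $\exp x$. An example which is not a gradient is $(x_1,x_2)\mapsto(2\operatorname{tr}(x_2)x_1,\,-\operatorname{tr}(x_1^2)e_2)$, where $e_2$ is the identity of $V_2$. Assumption 1.1 also admits singular maps such as $\log x$, and maps with jumps.

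We call $x\in\operatorname{int}K$ an *$\epsilon$-solution* if there is $(a,b)\in T$ with $\|x-a\|\le\epsilon$ and $\|b\|\le\epsilon$. Thus $x$ is within $\epsilon$ of an exact solution of a problem in which $q$ has been changed by at most $\epsilon$.

**Theorem 1.2.** *Suppose that Assumption 1.1 holds. Let $\epsilon\in(0,1)$, $R\ge1$ and $L:=\sup\{\|b\|:(a,b)\in T,\ \|a-e\|\le1/2\}$. In each of the following cases there is a map $G$ on $\operatorname{int}K\times\Re_{++}$ with the indicated parameter $\nu$.*

- **(G1)** *No further assumption is made. Then $\nu=1250(r+1)+1$, and $G$ is defined through an integral over a cone of dimension $2r+2$.*
- **(G2)** *$g$ acts on each coordinate separately, so that $g^V$ is a Löwner operator on each block. Then $\nu=1875r+1$, and $G$ is defined through one-dimensional integrals.*
- **(G3)** *$g$ is a smooth map on $\Re^r_{++}$, and for some $\theta\ge0$ and all $\lambda>0$, $h\in\Re^r$,*
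$$\|\lambda\circ D^2g(\lambda)[h,h]\|\le2\theta\,\langle h,Dg(\lambda)h\rangle.\tag{2}$$
*Then, with $\psi=T$ on $\operatorname{int}K$ and $C=625(1+\sqrt2\,\theta)^2$, we have $\nu=2Cr+1$ and*
$$G(x,\tau)=\psi_{\mathrm H}(x,\tau)-\big(Cx^{-1},\ (Cr+1)/\tau\big).$$

*The algorithm of Section 5 starts from $(e,1)$. Each iteration evaluates $G$ and $DG$ exactly and solves one linear system of order $n+1$. After*

$$O\Big(\sqrt\nu\,\log\frac{\nu R(1+L)}{\epsilon}\Big)$$

*iterations, it returns an $\epsilon$-solution or proves that (P) has no solution of norm at most $R$.*

Condition (2) is the infinitesimal form of (1) on the orthant, where $\circ$ is the componentwise product. So it is enough to verify the scaled Lipschitz condition on the eigenvalues. It holds for $\lambda^p$ with $p>0$ and $\theta=|p-1|/2$, and for $\log\lambda$ with $\theta=1/2$. Theorem 5.4 also shows that the normalized iterates are bounded. Their accumulation points give a solution if (P) is solvable, and a certificate if it is strongly infeasible. No Lipschitz continuity is needed for this.

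The proof rests on the following result. The terms are defined in Section 2.

**Theorem 1.3.** *Let $G$ be a nondegenerate self-concordant monotone map on an open convex subset of $\Re^r$, with $\Pi$-invariant graph. Then $x\mapsto25\,G^V(x/25)$ is a nondegenerate self-concordant monotone map.*

We now describe the closest earlier work.

- Self-concordant monotone operators are due to Nesterov and Nemirovskii [10, Chapter 7]. Their theory treats operators compatible with a given barrier.
- Peña and Sendov [11] lifted *separable* self-concordant *functions* to symmetric matrices, up to an absolute constant, as a partial answer to a conjecture of Tunçel. Theorem 1.3 needs neither separability nor a potential. The second point matters here, since $\psi_{\mathrm H}$ is in general not a gradient even when $\psi$ is.
- Faybusovich and Tsuchiya [6] and Coey, Kapelevich and Vielma [4] obtained barriers with parameter $O(r)$ for trace functions whose derivative is matrix monotone. This excludes $x^3$, for example.
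- Convex representations of monotone operators appear in Fitzpatrick [7], in [10, Section 7.4] and in Juditsky and Nemirovski [8]. We use this idea in case (G1), together with the universal barrier [10, 3, 9]. Applied directly in $V$, it would give a parameter of order $n$ instead of $r$.

Section 2 collects properties of self-concordant monotone maps, including a global inequality used throughout. Section 3 proves Theorem 1.3, and Section 4 constructs the maps $G$. Section 5 describes the algorithm and proves Theorem 1.2. Section 6 concerns assumption (1), and Section 7 contains concluding remarks.

## 2 Self-concordant monotone maps

In this section, $\Omega$ is a nonempty open convex subset of a Euclidean space $E$ and $G:\Omega\to E$ is smooth ($C^\infty$) and monotone. At $u\in\Omega$ we write

$$J:=DG(u),\qquad S:=\tfrac12(J+J^*),\qquad\|h\|_u:=\langle h,Jh\rangle^{1/2}.$$

We call $G$ *nondegenerate* if $S$ is positive definite on $\Omega$, and then put $\|v\|_u^*:=\langle v,S^{-1}v\rangle^{1/2}$.

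**Definition 2.1** (cf. [10, Chapter 7]). *$G$ is self-concordant if for all $u\in\Omega$ and $h,k,w\in E$,*

- **(S1)** $|\langle D^2G(u)[h,k],w\rangle|\le2\|h\|_u\|k\|_u\|w\|_u$,
- **(S2)** *$u+h\in\Omega$ whenever $\|h\|_u<1$.*

Since $D^2G(u)$ is symmetric in $h$ and $k$, it suffices to check (S1) for $k=h$. Hence self-concordance is preserved by sums and by substitutions $G\mapsto A^*G(A\,\cdot)$ with $A$ linear, provided the new domain is nonempty. The next lemma is standard.

**Lemma 2.2.** *Suppose that (S1) holds. Let $u,u'=u+h\in\Omega$ and $\rho:=\|h\|_u$.*

**(i)** $\rho\le1+\langle G(u')-G(u),h\rangle$.

**(ii)** *If $\rho<1$, then for all $k,w\in E$,*
$$(1-\rho)\|w\|_u\le\|w\|_{u'}\le(1-\rho)^{-1}\|w\|_u,$$
$$|\langle(DG(u')-DG(u))k,w\rangle|\le\big((1-\rho)^{-2}-1\big)\|k\|_u\|w\|_u,$$
$$|\langle G(u')-G(u)-DG(u)h,w\rangle|\le\rho^2(1-\rho)^{-1}\|w\|_u.$$

**(iii)** *If $S$ is positive definite at one point, then $G$ is nondegenerate.*

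**(iv)** *(S2) holds if and only if the graph of $G$ is closed in $E\times E$.*

*Proof.* Put $u_t=u+th$. By (S1), $\big|\frac d{dt}\|w\|_{u_t}^2\big|\le2\|h\|_{u_t}\|w\|_{u_t}^2$. This gives (iii). For $w=h$ it gives $\|h\|_{u_t}\ge\rho/(1+t\rho)$, and $\|h\|_{u_t}\le\rho/(1-t\rho)$ if $t\rho<1$. Integration yields (ii), and also $\langle G(u')-G(u),h\rangle\ge\rho^2/(1+\rho)\ge\rho-1$.

(iv): Let the graph be closed and $\|h\|_u<1$. If $u_t$ first left $\Omega$ at some $t^*\le1$, then $G(u_t)$ would converge as $t\uparrow t^*$ by (ii), forcing $u_{t^*}\in\Omega$.

Conversely, assume (S2), let $(u_j,G(u_j))$ converge with $u_j\to\bar u$, and fix $u_0\in\Omega$. By (i), $\|u_j-u_0\|_{u_j}$ is bounded. Hence $u_j+\delta(u_j-u_0)\in\Omega$ for a fixed $\delta>0$. So $\bar u$ lies strictly between $u_0$ and a point of $\operatorname{cl}\Omega$, and $\bar u\in\Omega$. $\square$

The following inequality holds at any distance. It takes the place of a scaled Lipschitz condition in our analysis.

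**Lemma 2.3.** *Let $G$ be nondegenerate and self-concordant, and let $a,b\in E$.*

**(i)** *If $\varphi(u):=\langle u-a,G(u)-b\rangle\ge0$ on $\Omega$, then $\|G(u)-b-J(u-a)\|_u^*\le\varphi(u)$.*

**(ii)** *If $\langle a,b\rangle=0$ and $\varphi(u):=-\langle u,b\rangle-\langle a,G(u)\rangle\ge0$ on $\Omega$, then each of $\|b-Ja\|_u^*$, $\|b+J^*a\|_u^*$ and $\|a\|_u$ is at most $\varphi(u)$.*

*Proof.* Let $\chi=1$ in case (i) and $\chi=0$ in case (ii). Put

$$P=\chi u-a,\qquad P'=\chi G(u)-b,\qquad Z=P'-JP,\qquad N=P'+J^*P=\nabla\varphi(u).$$

Then $N-Z=2SP$, and so

$$(\|N\|_u^*)^2-(\|Z\|_u^*)^2=2\langle P,N+Z\rangle=4\langle P,P'\rangle=4\chi\varphi\ge0.\tag{3}$$

The derivative of $Z$ in a direction $h$ is $-D^2G[h,P]$. With $\zeta=S^{-1}Z$ we have $2P+\zeta=S^{-1}N$. Therefore the derivative of $(\|Z\|_u^*)^2$ in the direction $h$ is

$$-2\langle D^2G[h,P],\zeta\rangle-\langle D^2G[h,\zeta],\zeta\rangle=-\langle D^2G[h,S^{-1}N],\zeta\rangle .$$

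By (S1), the derivative of $\|Z\|_u^*$ is at most $\|h\|_u\|N\|_u^*$ in absolute value wherever $Z\ne0$.

Suppose that $\|Z\|_u^*-\varphi=c>0$ at some point. From there follow the curve $\dot u=-S^{-1}N/\|N\|_u^*$, which has unit speed in the local norm. Along it $\dot\varphi=-\|N\|_u^*$, so $\|Z\|_u^*-\varphi$ does not decrease. By (3), $\|N\|_u^*\ge\|Z\|_u^*\ge c$ throughout.

The curve exists for all time. Indeed, by Lemma 2.2 (ii), after passing through $u$ it stays for time $1/4$ in the compact set $\{u+h:\|h\|_u\le1/2\}\subseteq\Omega$. Thus $\varphi\to-\infty$, a contradiction. This proves $\|Z\|_u^*\le\varphi$.

In case (ii), (3) gives $\|N\|_u^*=\|Z\|_u^*$, and $2\|a\|_u=\|N-Z\|_u^*\le2\varphi$. $\square$

## 3 Lifting from the eigenvalues to the algebra

In this section, we prove Theorem 1.3. Let $\lambda(x)\in\Re^r$ list the eigenvalues of $x$ in decreasing order within each block. We use the Fan inequality for Jordan algebras [2],

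$$\langle x,y\rangle\le\langle\lambda(x),\lambda(y)\rangle.\tag{4}$$

**Lemma 3.1.** **(i)** *Let $g$ be $\Pi$-invariant and monotone. If $(x,y)\in g^V$, then $(\lambda(x),\lambda(y))\in g$ and $\langle x,y\rangle=\langle\lambda(x),\lambda(y)\rangle$. The operator $g^V$ is monotone, and it is maximal if $g$ is.*

**(ii)** *Let $G$ be a smooth map with $\Pi$-invariant graph on an open convex set $\Omega$. Then $G^V$ is a smooth map on the open convex set $\Omega^V=\{x:\lambda(x)\in\Omega\}$. Its graph is closed if that of $G$ is.*

*Proof.* (i): Compare $(a,b)\in g$ with its image under a transposition. This gives $(a_i-a_j)(b_i-b_j)\ge0$ within each block, so one element of $\Pi$ sorts both $a$ and $b$. Monotonicity of $g^V$ now follows from (4). By Minty's theorem [13, Chapter 12], maximality means that the identity plus the operator is onto, and this passes from $g$ to $g^V$.

(ii): We have $x\in\Omega^V$ if and only if $\langle\lambda(x),\mu\rangle<\sup_\Omega\langle\cdot,\mu\rangle$ for all sorted $\mu\ne0$. The left side is convex in $x$ by (4), so $\Omega^V$ is convex. It is open since $\lambda$ is continuous.

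By the theorems of Schwarz and Poénaru [14, 12], a smooth equivariant map is, near each orbit, a combination of polynomial equivariant maps whose coefficients are smooth functions of the polynomial invariants. Here this means that $G_i(\lambda)=\sum_j\phi_{lj}\lambda_i^j$ for $i$ in block $l$, where the $\phi_{lj}$ are smooth functions of the power sums of the blocks. The $l$-th component of $G^V(x)$ is then $\sum_j\phi_{lj}x_l^j$, which is smooth.

Closedness follows from the compactness of the set of Jordan frames. $\square$

For the rest of this section, $G$ is as in Theorem 1.3. Fix $x=\sum\lambda_ic_i\in\Omega^V$ with distinct eigenvalues within each block; such points are dense. Put $J=DG(\lambda)$. Pairs and triples of indices are always taken from a common block.

The Peirce decomposition writes each $h\in V$ as $d+k$. Here $d=\sum d_ic_i$ is identified with a vector of $\Re^r$, and $k=\sum_{i<j}k_{ij}$ with $k_{ij}\in V_{ij}$. For distinct indices we have [5, Chapter IV]

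$$k_{ij}^2=\tfrac12\|k_{ij}\|^2(c_i+c_j),\qquad k_{ij}\circ k_{jl}\in V_{il},\qquad\|k_{ij}\circ k_{jl}\|=\|k_{ij}\|\|k_{jl}\|/\sqrt8.\tag{5}$$

Let $\xi_{ij}$ be the difference of the $i$-th and $j$-th unit vectors of $\Re^r$. Define the divided differences

$$\gamma_{ij}:=\frac{G_i(\lambda)-G_j(\lambda)}{\lambda_i-\lambda_j},\qquad\gamma_{ijl}:=\frac{\gamma_{ij}-\gamma_{jl}}{\lambda_i-\lambda_l}.$$

Both are symmetric in their indices, and $\gamma_{ij}>0$ because $G$ is strictly monotone. For gradient maps, formulas of the following kind are known (cf. [4]).

**Lemma 3.2.** *At $x$ we have*

**(i)** $DG^V[d+k]=Jd+\sum_{i<j}\gamma_{ij}k_{ij}$,

**(ii)** $D^2G^V[d,d]=D^2G(\lambda)[d,d]$ *and* $\displaystyle D^2G^V[d,k]=\sum_{i<j}\frac{\langle(J^*-\gamma_{ij})\xi_{ij},d\rangle}{\lambda_i-\lambda_j}\,k_{ij}$,

**(iii)** $\displaystyle\langle D^2G^V[k,k],d\rangle=\sum_{i<j}\frac{\langle(J-\gamma_{ij})\xi_{ij},d\rangle}{\lambda_i-\lambda_j}\,\|k_{ij}\|^2$,

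**(iv)** $\langle D^2G^V[k,k],k\rangle=12\sum_{i<j<l}\gamma_{ijl}\langle k_{ij}\circ k_{jl},k_{il}\rangle$.

*Moreover, the trilinear form $\langle D^2G^V[\cdot,\cdot],\cdot\rangle$ is symmetric on $\bigoplus_{i<j}V_{ij}$.*

*Proof.* The frame is unchanged along $d$, so $DG^V[d]=Jd$. Statement (ii) follows from (i) by differentiating along $d$. The remaining claims are local and linear in $G$. We verify them for two kinds of maps.

First let $G^V$ be the resolvent $(se-x)^{-1}$ on one block and zero on the others, with $s$ large. Work in that block and put $y=se-x$, $y_i=s-\lambda_i$ and $\tilde h=Q_{y^{-1/2}}h$. Then

$$\tilde k_{ij}=k_{ij}/\sqrt{y_iy_j},\qquad(y-h)^{-1}=Q_{y^{-1/2}}(e+\tilde h+\tilde h^2+\cdots).$$

Hence $DG^V[k]=\sum k_{ij}/(y_iy_j)$ and $\langle D^2G^V[h,h],w\rangle=2\langle\tilde h^2,\tilde w\rangle$. In this case $\gamma_{ij}=1/(y_iy_j)$ and $\gamma_{ijl}=1/(y_iy_jy_l)$, and the quotient in (iii) equals $(d_i/y_i+d_j/y_j)/(y_iy_j)$. The claims follow from (5).

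Second, let $G(\lambda)=0$. Let $\lambda(t)$ be the eigenvalues of $x+tk$, which are smooth near $t=0$. In each block,

$$\sum_i\log(s-\lambda_i(t))=\log\det(y-tk)=\sum_i\log y_i-\frac{t^2}2\sum_{i<j}\frac{\|k_{ij}\|^2}{y_iy_j}+O(t^3).$$

Comparing partial fractions in $s$ gives

$$\lambda'(0)=0,\qquad\lambda''(0)=\sum_{i<j}\frac{\|k_{ij}\|^2}{\lambda_i-\lambda_j}\,\xi_{ij}.$$

The frame of $x+tk$ is continuous in $t$, so $G^V(x+tk)=\frac{t^2}2J\lambda''(0)+o(t^2)$. All divided differences vanish in this case, and the claims follow.

Cauchy matrices are nonsingular, so a linear combination of maps of the first kind takes the value $G(\lambda)$ at $\lambda$. The difference is of the second kind. $\square$

We bound the coefficients by comparing $\lambda$ with its image under a transposition. In the next two lemmas, $\|\cdot\|_\lambda$ and $\|\cdot\|_\lambda^*$ are the local norms of $G$.

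**Lemma 3.3.** *Let $\alpha=\lambda_i-\lambda_j>0$, $\gamma=\gamma_{ij}$ and $\xi=\xi_{ij}$. Then*

$$\|(J-\gamma)\xi\|_\lambda^*\le2\gamma\alpha,\qquad\|(J^*-\gamma)\xi\|_\lambda^*\le20\gamma\alpha,\qquad\|\xi\|_\lambda\le\sqrt{2\gamma}+2\gamma\alpha.$$

*Proof.* Let $\sigma=I-\xi\xi^T$ be the transposition. Then $\lambda-\sigma\lambda=\alpha\xi$ and $G(\lambda)-G(\sigma\lambda)=\gamma\alpha\xi$. Lemma 2.3 (i) with $(a,b)=(\sigma\lambda,G(\sigma\lambda))$ and $\varphi(\lambda)=2\gamma\alpha^2$ gives the first inequality.

Put $\rho=\alpha\|\xi\|_\lambda=\|\lambda-\sigma\lambda\|_\lambda$. Pairing $(J-\gamma)\xi$ with $\xi$ yields

$$\|\xi\|_\lambda^2\le2\gamma+2\gamma\alpha\|\xi\|_\lambda=2\gamma(1+\rho).\tag{6}$$

This implies the third inequality. For the second we distinguish two cases.

Suppose that $\rho\le1/2$, and let $W=\frac12(J-J^*)$. Since $DG(\sigma\lambda)=\sigma J\sigma$, Lemma 2.2 (ii) gives

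$$|\langle(\sigma W\sigma-W)k,w\rangle|\le6\rho\|k\|_\lambda\|w\|_\lambda\qquad\text{for all }k,w\in\Re^r.$$

As $\langle\xi,W\xi\rangle=0$, we have $(\sigma W\sigma-W)\xi=-2W\xi$. By (6),

$$\|W\xi\|_\lambda^*\le3\rho\|\xi\|_\lambda=3\alpha\|\xi\|_\lambda^2\le9\gamma\alpha.$$

Now use $J^*-\gamma=(J-\gamma)-2W$.

Suppose that $\rho>1/2$. Then (6) gives $\|\xi\|_\lambda^2\le6\gamma\rho$, that is, $\|\xi\|_\lambda\le6\gamma\alpha$. We claim that $\delta:=\alpha/\|\xi\|_\lambda^*>1/6$. The point

$$\lambda^0=\lambda-\alpha S^{-1}\xi/(\|\xi\|_\lambda^*)^2$$

is fixed by $\sigma$ and satisfies $\|\lambda-\lambda^0\|_\lambda=\delta$. If $\delta\le1/6$, then $\lambda^0\in\Omega$ and $\sigma$ is an isometry of $\|\cdot\|_{\lambda^0}$. Lemma 2.2 (ii) then gives

$$\rho\le\frac{\|\lambda-\sigma\lambda\|_{\lambda^0}}{1-\delta}\le\frac{2\|\lambda-\lambda^0\|_{\lambda^0}}{1-\delta}\le\frac{2\delta}{(1-\delta)^2}\le\frac{12}{25},$$

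a contradiction. Thus $\gamma\|\xi\|_\lambda^*\le6\gamma\alpha$, and

$$(\|(S-\gamma)\xi\|_\lambda^*)^2=\|\xi\|_\lambda^2-4\gamma+\gamma^2(\|\xi\|_\lambda^*)^2\le72\gamma^2\alpha^2\le(9\gamma\alpha)^2.$$

Now use $J^*-\gamma=2(S-\gamma)-(J-\gamma)$. $\square$

**Lemma 3.4.** $|\gamma_{ijl}|\le19\sqrt{\gamma_{ij}\gamma_{jl}\gamma_{il}}$.

*Proof.* We may assume that $\alpha=\lambda_i-\lambda_j>0$ and $\beta=\lambda_j-\lambda_l>0$. Write $\gamma=\gamma_{ij}$, $\gamma'=\gamma_{jl}$, $\xi=\xi_{ij}$ and $\xi'=\xi_{jl}$. Since $\langle\xi,\xi'\rangle=-1$,

$$\gamma-\gamma'=\langle(S-\gamma)\xi,\xi'\rangle-\langle(S-\gamma')\xi',\xi\rangle.$$

Lemma 3.3 gives $\|(S-\gamma)\xi\|_\lambda^*\le11\gamma\alpha$ and $\|(S-\gamma')\xi'\|_\lambda^*\le11\gamma'\beta$, and it bounds $\|\xi\|_\lambda$ and $\|\xi'\|_\lambda$. With $s=\alpha\sqrt\gamma$ and $t=\beta\sqrt{\gamma'}$ we obtain

$$X:=\frac{|\gamma-\gamma'|}{\sqrt{\gamma\gamma'}}\le11\sqrt2\,(s+t)+44st.$$

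Put $Y=(\alpha+\beta)\sqrt{\gamma_{il}}$. Then

$$Y^2=(\alpha+\beta)(\gamma\alpha+\gamma'\beta)=s^2+t^2+st\,\frac{\gamma+\gamma'}{\sqrt{\gamma\gamma'}},$$

so $Y\ge s+t$ and $Y^2\ge stX$. Hence $X^2\le11\sqrt2\,XY+44Y^2$, which forces $X\le19Y$. Finally, $X/Y=|\gamma_{ijl}|/\sqrt{\gamma_{ij}\gamma_{jl}\gamma_{il}}$. $\square$

*Proof of Theorem 1.3.* Put $|d|=\|d\|_\lambda$ and $|k|^2=\sum_{i<j}\gamma_{ij}\|k_{ij}\|^2$. By Lemma 3.2 (i), the local norm of $G^V$ at $x$ is $\|d+k\|_x^2=|d|^2+|k|^2$.

Let $A$ be the symmetric matrix with off-diagonal entries $\sqrt{\gamma_{ij}}\|k_{ij}\|$ within the blocks and all other entries zero. Lemma 3.2 (iv), Lemma 3.4 and (5) give

$$|\langle D^2G^V[k,k],k\rangle|\le\frac{12\cdot19}{\sqrt8}\cdot\frac{\operatorname{tr}A^3}6\le\frac{38}{\sqrt8}(\operatorname{tr}A^2)^{3/2}=38|k|^3.$$

A symmetric trilinear form on a Euclidean space attains its norm on the diagonal [10, Appendix 1]. Hence $|\langle D^2G^V[k,k],k'\rangle|\le38|k|^2|k'|$.

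For $h=d+k$ and $w=d'+k'$, Lemmas 3.2 and 3.3 now yield

$$\begin{aligned}|\langle D^2G^V[h,h],w\rangle|&\le2|d|^2|d'|+2|k|^2|d'|+40|d||k||k'|+38|k|^2|k'|\\&\le(2|d'|+47|k'|)\,\|h\|_x^2\ \le\ 50\,\|h\|_x^2\|w\|_x.\end{aligned}$$

By continuity this holds on all of $\Omega^V$. Passing to $25G^V(\cdot/25)$ keeps the first derivative and divides the second by $25$, so (S1) holds. Lemma 3.1 and Lemma 2.2 (iii), (iv) give the remaining assertions. $\square$

## 4 Barrier maps for the homogeneous model

In this section, we construct the maps of Theorem 1.2. Let $T$ be a monotone operator on a Euclidean space $E$. For $(a,b)\in T$ put

$$\hat a:=(a,1),\qquad\hat b:=(b,-\langle a,b\rangle).$$

Then $\langle\hat a,\hat b\rangle=0$, and $\hat b=\psi_{\mathrm H}(\hat a)$ when $T=\psi$. Points of $E\times\Re$ are written $u=(x,\tau)$.

**Definition 4.1.** *A self-concordant map $G$ on an open convex cone $\Omega\subseteq E\times\Re_{++}$ is a $\nu$-barrier map for $T$ if for all $u\in\Omega$ and $(a,b)\in T$,*

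- **(B1)** $\langle u,G(u)\rangle=-\nu$,
- **(B2)** $\langle u,\hat b\rangle+\langle\hat a,G(u)\rangle\le0$.

**Lemma 4.2.** **(i)** *Let $G_j$ be $\nu_j$-barrier maps for $T_j$, let $A_j$ be linear maps, and put $\hat A_j(x,\tau)=(A_jx+\tau d_j,\tau)$. If $\sum_j\hat A_j^*G_j(\hat A_j\,\cdot)$ has a nonempty domain, it is a $(\sum_j\nu_j)$-barrier map for $\sum_jA_j^*T_j(A_j\cdot+d_j)$.*

**(ii)** *Let $g$ satisfy Assumption 1.1. Let $G$ be a nondegenerate $\Pi$-equivariant $\nu$-barrier map for $g$ on $\Re^{r+1}_{++}$. Then $25\,G^{V\times\Re}(\cdot/25)$ is a nondegenerate $625\nu$-barrier map for $g^V$ on $\operatorname{int}K\times\Re_{++}$.*

*Proof.* (i): Let $a_j=A_ja+d_j$, $(a_j,b_j)\in T_j$ and $b=\sum A_j^*b_j$. Then $\hat a_j=\hat A_j\hat a$ and $\hat b=\sum\hat A_j^*\hat b_j$. So (B1) and (B2) add up.

(ii): We regard $\tau$ as an additional block of rank one. Self-concordance is Theorem 1.3. The map $G^{V\times\Re}$ satisfies (B1) because its argument and value have a common frame. By Lemma 3.1 (i) and (4), the left side of (B2) for $G^{V\times\Re}$ is at most the same expression for $G$ at the sorted eigenvalues. The rescaling preserves (B2) and multiplies $\nu$ by $625$. $\square$

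### 4.1 Affine maps and scaled Lipschitz maps

Let $\psi$ be smooth and monotone. Put $z=x/\tau$, and $\bar h=h_x-h_\tau z$ for $h=(h_x,h_\tau)$. Direct calculation gives $\langle u,\psi_{\mathrm H}(u)\rangle=0$ and

$$\begin{aligned}\langle h,D\psi_{\mathrm H}(u)h\rangle&=\langle\bar h,D\psi(z)\bar h\rangle,\\ \langle D^2\psi_{\mathrm H}(u)[h,h],w\rangle&=\tau^{-1}\langle D^2\psi(z)[\bar h,\bar h],\bar w\rangle-2(w_\tau/\tau)\langle\bar h,D\psi(z)\bar h\rangle,\\ \langle u,\hat b\rangle+\langle\hat a,\psi_{\mathrm H}(u)\rangle&=-\tau\langle z-a,\psi(z)-b\rangle.\end{aligned}\tag{7}$$

**Lemma 4.3.** **(i)** *For monotone $\psi(x)=Mx+q$, the map $\psi_{\mathrm H}-(0,1/\tau)$ is a $1$-barrier map for $\psi$ on $V\times\Re_{++}$.*

**(ii)** *In case (G3), put $\kappa=(1+\sqrt2\,\theta)^2$. Then $g_{\mathrm H}(\lambda,\tau)-\kappa(\lambda^{-1},r/\tau)$ is a nondegenerate $2\kappa r$-barrier map for $g$ on $\Re^{r+1}_{++}$.*

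*Proof.* In both cases (B1) and (B2) follow from (7), where in (ii) we also use $a\ge0$.

(i): The local norm is $\|h\|_u^2=\langle\bar h,M\bar h\rangle+h_\tau^2/\tau^2$. The form in (S1) with $k=h$ equals $-2(w_\tau/\tau)\|h\|_u^2$. This gives (S1) and (S2).

(ii): Put $|h|_u^2=\sum_i(h_i/\lambda_i)^2+r(h_\tau/\tau)^2$, so that $\|h\|_u^2=\langle\bar h,Dg(z)\bar h\rangle+\kappa|h|_u^2$. This gives (S2) and nondegeneracy.

We have $\bar w/\tau=z\circ v$, where $v_i=w_i/\lambda_i-w_\tau/\tau$ and $\|v\|\le\sqrt2|w|_u$. By (2) and (7), the form in (S1) is at most

$$2(\sqrt2\,\theta+1)|w|_u\langle\bar h,Dg(z)\bar h\rangle+2\kappa|w|_u|h|_u^2\le2\sqrt\kappa\,|w|_u\|h\|_u^2\le2\|w\|_u\|h\|_u^2$$

in absolute value. $\square$

### 4.2 Arbitrary operators

We use the universal barrier $F(w)=\log\int_{\mathcal C^*}e^{-\langle w,s\rangle}ds$ of a closed pointed convex cone $\mathcal C$ with nonempty interior. It is a smooth self-concordant barrier, logarithmically homogeneous with parameter $\dim\mathcal C$ [3, Section 2.1].

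**Lemma 4.4.** *Let $\mathcal C\subseteq U\times U'$ be such a cone of dimension $\nu$, with universal barrier $F$. Let $\Omega$ be the projection of $\operatorname{int}\mathcal C$ to $U$. Let $B:U\to U'$ be linear, with $\langle Bu,d\rangle<0$ whenever $u\in\Omega$ and $(0,d)\in\mathcal C\setminus\{0\}$.*

*Then for each $u\in\Omega$ the function $F(u,\cdot)-\langle Bu,\cdot\rangle$ has a unique minimizer $y=y(u)$. The map*

$$G(u):=\nabla_uF(u,y)+B^*y$$

*is nondegenerate and self-concordant, satisfies (B1), and*

$$\langle u',G(u)\rangle-\langle Bu',y\rangle+\langle Bu,y'\rangle\le0\qquad\text{for all }(u',y')\in\mathcal C.\tag{8}$$

*Proof.* On the fiber of $\mathcal C$ over $u$, the function $-\langle Bu,y\rangle$ grows linearly, while $F$ decreases at most logarithmically. So the minimizer exists. It is unique and smooth in $u$ because $\nabla^2F$ is positive definite.

Put $\tilde G(u,y)=\nabla F(u,y)+(B^*y,-Bu)$ and $\tilde J=D\tilde G$. The added term is skew, so $\tilde G$ has the local norm of $F$. Moreover, $\tilde G(u,y(u))=(G(u),0)$. Therefore $\langle u,G(u)\rangle=\langle(u,y),\nabla F\rangle=-\nu$, and (8) restates $-\nabla F\in\mathcal C^*$.

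For $h\in U$ let $h^\sharp=(h,Dy(u)h)$, so that $\tilde Jh^\sharp=(Jh,0)$. Thus $\|h\|_u$ equals the local norm of $h^\sharp$. This gives monotonicity, nondegeneracy and (S2).

For $w\in U$ choose $w^\flat=(w,w')$ so that the $U'$-component of $\tilde J^*w^\flat$ vanishes. This is possible since $\nabla^2_{yy}F$ is invertible. Then

$$\langle w^\flat,\tilde Jw^\flat\rangle=\langle\tilde J^*w^\flat,w^\sharp\rangle=\langle w,Jw\rangle.$$

Differentiate $\tilde G(u,y(u))=(G(u),0)$ twice and pair with $w^\flat$. The term containing $D^2y$ drops out, leaving

$$\langle D^2G[h,h],w\rangle=D^3F[h^\sharp,h^\sharp,w^\flat].$$

This gives (S1). $\square$

**Lemma 4.5.** *Under Assumption 1.1, $g$ has a nondegenerate $\Pi$-equivariant $(2r+2)$-barrier map on $\Re^{r+1}_{++}$.*

*Proof.* Consider the following homogeneous form of Fitzpatrick's representation [7] of $\frac12g$:

$$\mathcal C:=\big\{(u,y)\in\Re^{r+1}_+\times\Re^{r+1}:\ \langle u,\hat b\rangle+\langle\hat a,y\rangle\le0\ \text{ for all }(a,b)\in\tfrac12g\big\}.$$

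By monotonicity, $\mathcal C$ contains $(\hat a,\hat b)$ for every $(a,b)\in\frac12g$. By the assumption on $\operatorname{dom}g$, $(0,d)\in\mathcal C$ if and only if $d\le0$. Hence $\mathcal C$ is pointed, has nonempty interior, and $\operatorname{int}\mathcal C$ projects onto $\Re^{r+1}_{++}$. So Lemma 4.4 applies with $B=I$.

Add (8), taken at $(u',y')=(\hat a,\hat b)$, to the inequality defining $(u,y)\in\mathcal C$. This gives $\langle\hat a,G(u)\rangle+2\langle u,\hat b\rangle\le0$ for $(a,b)\in\frac12g$, which is (B2) for $g$.

The cone $\mathcal C$ is $\Pi$-invariant, and hence so is $F$. Thus $G$ is equivariant. $\square$

### 4.3 Löwner operators

A maximal monotone operator on $\Re$ with domain $\Re_{++}$ or $\Re_+$ is the subdifferential $\partial f$ of a closed convex function. Let $f^*$ be the conjugate of $f$. For $x,\tau>0$ and $y>\tau f(x/\tau)$ put

$$\ell(b):=y-bx+\tau f^*(b),\qquad I_j:=\int_{\operatorname{dom}f^*}\ell(b)^{-j}\,db.$$

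**Lemma 4.6.** *For $x,\tau>0$, the equation $2I_3=\tau I_2$ has a unique solution $y$. With this $y$ and $\bar b:=I_3^{-1}\int b\,\ell(b)^{-3}db$, the map*

$$G(x,\tau):=\big(\tau\bar b,\ -x\bar b-3/\tau\big)$$

*is a nondegenerate $3$-barrier map for $\partial f$ on $\Re^2_{++}$.*

*Proof.* Let $\mathcal C$ be the closure of $\{(x,\tau,y):\tau>0,\ y\ge\tau f(x/\tau)\}$. Its dual cone is the closure of $\{\eta(-b,\omega,1):\eta>0,\ \omega\ge f^*(b)\}$. Integrating over $\eta$ and $\omega$ gives $F=\log I_2-\log\tau$.

Apply Lemma 4.4 with $B(x,\tau)=-\tau$. The optimality condition $\partial F/\partial y=-\tau$ reads $2I_3=\tau I_2$. The first component of $G$ is $\partial F/\partial x=\tau\bar b$, and (B1) determines the second.

Let $b\in\partial f(a)$. Inequality (8) at $(\hat a,f(a))$ gives $\langle\hat a,G(u)\rangle\le\tau f(a)-y$. Also $y\ge\tau f(x/\tau)\ge\tau f(a)+\langle u,\hat b\rangle$. This proves (B2). $\square$

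In case (G2), Lemma 4.2 (i) adds $r$ of these maps, one for each pair $(\lambda_i,\tau)$. The result is a nondegenerate equivariant $3r$-barrier map for $g$.

In each of the cases (G1)–(G3), we now lift the barrier map for $g$ by Lemma 4.2 (ii) and add the map of Lemma 4.3 (i). This gives the following.

**Proposition 4.7.** *In each case of Theorem 1.2, the operator $T$ of (P) has a nondegenerate $\nu$-barrier map on $\operatorname{int}K\times\Re_{++}$, of the form and with the parameter stated there.*

## 5 The homogeneous algorithm and its complexity bounds

In this section, $T$ is any maximal monotone operator on $E$. We assume that $G$ is a nondegenerate $\nu$-barrier map for $T$ on $\Omega$, with $\nu\ge1$. The algorithm traces the path $G(u)=t\,G(u_0)$ as $t\downarrow0$. In case (G3), the points $tu$ form a weighted version of the path in [15, 16].

**Input**

1. Choose $\epsilon\in(0,1)$, $R\ge1$ and $u_0=(x_0,1)\in\Omega$.
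2. Set $s:=G(u_0)$, $t_0:=1$, $\delta:=1/(8\sqrt\nu)$ and $k:=0$.

**repeat**

1. If $\tau_k\ge(\|s\|+\sqrt{2\nu})/\epsilon$, return $x_k/\tau_k$.
2. If $t_k\tau_k<1/(2(1+R)\|s\|)$, report that no solution has norm at most $R$, and stop.
3. Set $t_{k+1}:=(1-\delta)t_k$ and solve $DG(u_k)h=t_{k+1}s-G(u_k)$.
4. Set $u_{k+1}=(x_{k+1},\tau_{k+1}):=u_k+h$ and $k:=k+1$.

**end.**

The next lemma shows that full Newton steps stay near the path.

**Lemma 5.1.** *We have $\|u\|_u=\sqrt\nu$ on $\Omega$. For all $k$, $u_k\in\Omega$ and the residual $p_k:=G(u_k)-t_ks$ satisfies $\|p_k\|_{u_k}^*\le1/9$.*

*Proof.* Differentiating (B1) gives $G(u)=-J^*u$, and so $\|u\|_u^2=\nu$. For $v=J^{-1}G(u)$,

$$\|v\|_u^2=-\langle v,J^*u\rangle=-\langle Jv,u\rangle=\nu.$$

For any $p$ we have $\|J^{-1}p\|_u^2=\langle J^{-1}p,p\rangle$, and hence $\|J^{-1}p\|_u\le\|p\|_u^*$.

We argue by induction, starting from $p_0=0$. The step is $h=-J^{-1}\big((1-\delta)p_k+\delta G(u_k)\big)$, so $\rho:=\|h\|_{u_k}\le\frac19+\frac18<\frac14$. Thus $u_{k+1}\in\Omega$. Since $p_{k+1}=G(u_k+h)-G(u_k)-Jh$, Lemma 2.2 (ii) gives $\|p_{k+1}\|^*_{u_{k+1}}\le\rho^2/(1-\rho)^2\le1/9$. $\square$

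**Lemma 5.2.** *Let $u=u_k$, $t=t_k$ and $(a,b)\in T$. Put $\varphi_{a,b}:=-\langle u,\hat b\rangle-\langle\hat a,G(u)\rangle$. Then*

$$\|\hat a\|_u\le\varphi_{a,b}\le\tfrac98\big(-\langle u,\hat b\rangle-t\langle\hat a,s\rangle\big),\qquad-t\langle u,s\rangle\le2\nu.\tag{9}$$

*Proof.* The first inequality is Lemma 2.3 (ii), which applies by (B2). The expression in parentheses equals $\varphi_{a,b}+\langle\hat a,p_k\rangle$, which is at least $\frac89\varphi_{a,b}$. Finally, $-t\langle u,s\rangle=\nu+\langle u,p_k\rangle\le\nu+\sqrt\nu/9$. $\square$

**Lemma 5.3.** *Let $u=(x,\tau)$ with $\tau>0$ and $y=(y_x,y_\tau)$ satisfy $\langle u,\hat b\rangle+\langle\hat a,y\rangle\le0$ for all $(a,b)\in T$. Then some $(a,b)\in T$ satisfies*

$$\|x/\tau-a\|^2=\|y_x/\tau-b\|^2\le-\langle u,y\rangle/\tau^2.$$

*In particular, $\langle u,y\rangle\le0$.*

*Proof.* For every $(a,b)\in T$,

$$\tau^2\langle x/\tau-a,\,y_x/\tau-b\rangle=\langle u,y\rangle-\tau\big(\langle u,\hat b\rangle+\langle\hat a,y\rangle\big)\ge\langle u,y\rangle.$$

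By Minty's theorem we can choose $(a,b)\in T$ with $a+b=(x+y_x)/\tau$. $\square$

**Theorem 5.4.** **(i)** *The algorithm stops, at the latest, when*

$$k\ge8\sqrt\nu\,\log\frac{2(1+R)\|s\|(\|s\|+\sqrt{2\nu})}{\epsilon}.$$

*If it stops in step 1, there is $(a,b)\in T$ with $\|x_k/\tau_k-a\|\le\epsilon$ and $\|b\|\le\epsilon$. If it stops in step 2, its report is correct.*

**(ii)** *If steps 1 and 2 are omitted, the sequence $t_ku_k$ is bounded. Let $(\bar x,\bar\tau)$ be any of its accumulation points.*

- **(a)** *If $T$ has a zero, then $\bar\tau>0$ and $0\in T(\bar x/\bar\tau)$.*
- **(b)** *If $0\notin\operatorname{cl}\operatorname{ran}T$, then $\bar\tau=0$ and $\sup\{\langle\bar x,b\rangle:b\in\operatorname{ran}T\}<0$.*

*Proof.* Write $u=u_k$, $t=t_k$ and $p=p_k$.

(i): By (9), Lemma 5.3 applies to $y=ts$. It gives $(a,b)\in T$ with

$$\|x_k/\tau_k-a\|\le\sqrt{2\nu}/\tau_k,\qquad\|b\|\le(\|s\|+\sqrt{2\nu})/\tau_k.\tag{10}$$

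This justifies step 1.

Suppose that $0\in T(x^*)$, and take $(a,b)=(x^*,0)$. Since $\tau>0$ on $\Omega$, (S2) implies $|w_\tau|\le\tau_k\|w\|_u$ for all $w$. Taking $w=\hat a$ and using (9),

$$1/\tau_k\le\|\hat a\|_u\le\tfrac98\,t_k\|s\|(1+\|x^*\|).\tag{11}$$

This justifies step 2. Since $t_k\le\exp(-k/(8\sqrt\nu))$, the two tests cannot both fail once $k$ reaches the stated bound.

(ii): Put $\Phi=\langle u-u_0,G(u)-s\rangle$. By (B1),

$$\Phi=-2\nu-\langle u,s\rangle+t\nu-\langle u_0,p\rangle.$$

By Lemma 2.2 (i), $\|u_0\|_u\le\sqrt\nu+1+\Phi$. With (9) this gives $\frac89\Phi\le2\nu/t$, so $\Phi\le3\nu/t$. Applying Lemma 2.2 (i) at $u_0$ gives $\|tu\|_{u_0}\le t(\sqrt\nu+1+\Phi)\le5\nu$.

(a): By (11), $\bar\tau>0$ and $\tau_k\to\infty$. The claim follows from (10), since the graph of $T$ is closed.

(b): The set $\operatorname{cl}\operatorname{ran}T$ is convex [13, Chapter 12]. So there is $d$ with $\langle d,b\rangle\le-1$ on $\operatorname{ran}T$. Put $\bar d=(d,0)$.

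For any $u'\in\Omega$ and $\eta>0$, the pair $(u'+\eta\bar d,\,G(u'))$ satisfies the hypothesis of Lemma 5.3. Letting $\eta\to\infty$ shows that $\varphi_d(u'):=-\langle\bar d,G(u')\rangle\ge0$. Lemma 2.3 (ii) then gives $\|\bar d\|_u\le\varphi_d(u)$ and $\|J^*\bar d\|_u^*\le\varphi_d(u)$. As in Lemma 5.2, $\varphi_d(u)\le\frac98t\|d\|\|s\|$.

For $(a,b)\in T$, Lemma 2.3 (ii) also yields

$$1\le|\langle\bar d,\hat b\rangle|\le|\langle\bar d,\hat b-J\hat a\rangle|+|\langle J^*\bar d,\hat a\rangle|\le2\varphi_d(u)\,\varphi_{a,b}.$$

By (9), therefore,

$$-\langle tu,\hat b\rangle-t^2\langle\hat a,s\rangle\ge c:=\frac{32}{81\|d\|\|s\|}.$$

In the limit, $\langle(\bar x,\bar\tau),\hat b\rangle\le-c$ for all $(a,b)\in T$. If $\bar\tau>0$, Lemma 5.3 with $y=(0,c)$ would give $\bar\tau c\le0$. Hence $\bar\tau=0$ and $\langle\bar x,b\rangle\le-c$ on $\operatorname{ran}T$. $\square$

Consider the SCP with $\psi$ continuous on $K$. Strong infeasibility in the sense of [16] implies the hypothesis of (b). In that case $\bar x\in K$ and $\langle\bar x,\psi(x)\rangle\le-c$ for all $x\in K$, which certifies that $\psi(x)$ never lies in $K$.

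*Proof of Theorem 1.2.* The operator $T$ of (P) is maximal monotone by Lemma 3.1 and the sum theorem [13, Chapter 12]. The number $L$ is finite because $T$ is locally bounded on $\operatorname{int}K$. Take $G$ from Proposition 4.7 and $x_0=e$. It remains to bound $s=(s_x,s_\tau)$.

By (B1) and (B2) at $u_0$, we have $\langle a-e,s_x\rangle\le\nu+\langle a-e,b\rangle$ for all $(a,b)\in T$. Maximizing over $\|a-e\|\le1/2$ gives $\|s_x\|\le2\nu+L$. Also $s_\tau=-\nu-\langle e,s_x\rangle$, so $\|s\|\le\nu+(1+\sqrt r)(2\nu+L)$. The theorem follows from Theorem 5.4 (i). $\square$

**Remark 5.5.** We may add to $T$ terms $A_j^*g_j^{V^{(j)}}(A_jx+d_j)$, where each $g_j$ satisfies Assumption 1.1 for an algebra $V^{(j)}$ of rank $r_j$. Suppose that we know $x_0\in\operatorname{int}K$ such that every $A_jx_0+d_j$ is interior to the corresponding cone. Then the sum is maximal monotone [13, Chapter 12]. By Lemma 4.2 (i), Theorem 5.4 applies with $\nu=O(r+\sum_jr_j)$.

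## 6 The scaled Lipschitz assumption on the whole algebra

In this section, we show why the scaled Lipschitz condition has to be imposed on the eigenvalues, as in (2). We read (1) with $p$ unrestricted in $\operatorname{int}K$. Every such $p$ is admissible in the sense of [16] for some iterate, for instance for $(z,p^2)$.

**Proposition 6.1.** *Let $V$ be simple with $r\ge2$, and let $\psi$ be $C^2$ on $\operatorname{int}K$. If (1) holds for all $z,z',p\in\operatorname{int}K$, then $\psi$ is affine.*

*Proof.* Let $d=\psi(z')-\psi(z)-D\psi(z)(z'-z)$. The right side of (1) does not depend on $p$. Each $\Gamma$ in the identity component of $\operatorname{Aut}K$ is an algebra automorphism composed with some $Q_p$ [5, Theorem III.5.1]. Hence $\|\Gamma z'\circ(\Gamma^*)^{-1}d\|$ is bounded over all such $\Gamma$.

Take $\Gamma=Q_pQ_{z'^{-1/2}}$ with $p=\sum p_ic_i$, and put $d'=Q_{z'^{1/2}}d$. The $V_{ij}$-component of $\Gamma z'\circ(\Gamma^*)^{-1}d$ is

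$$\frac{p_i^2+p_j^2}{2p_ip_j}\,d'_{ij}.$$

Boundedness forces $d'$ to be diagonal in every Jordan frame. So $d'$ is central, that is, a multiple of $e$, and $d$ is a multiple of $z'^{-1}$.

Differentiating $d$ in $z$ shows that $D^2\psi(z)[h,z'-z]$ is a multiple of $z'^{-1}$. Put $z'=z+tk$ with $k$ not proportional to $z$. The lines spanned by $(z+tk)^{-1}$ are distinct for distinct $t$, so $D^2\psi(z)[h,k]=0$. Such $k$ span $V$, and hence $D^2\psi=0$. $\square$

Under this reading, the nonaffine map sought in [16] does not exist among $C^2$ maps on any simple algebra of rank at least two.

## 7 Concluding remarks

We have shown that adding an arbitrary spectral monotone operator to a monotone linear complementarity problem over a symmetric cone preserves the order $\sqrt r\log\epsilon^{-1}$ of the number of Newton steps. The trivial starting point, the boundedness of the path and the detection of strong infeasibility are preserved as well.

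Our bounds count Newton steps in exact arithmetic, and the constants have not been optimized. In case (G3) a step needs only $\psi$ and $D\psi$. In case (G2) it needs a spectral decomposition and, for each eigenvalue, one scalar equation involving one-dimensional integrals. In case (G1) we make no claim about the cost of evaluating $G$. Efficient evaluation in that case, and long-step variants, are left open.
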